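# Quasi-Polynomial Sample Complexity for Generative Bandits on Convex Bodies and for Scores of Lipschitz Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generative bandit, an agent maximizes an unknown reward over a set of valid designs that it knows only through unlabeled samples. Nonparametric guarantees for learning such a set, or its score, typically require a number of samples exponential in the intrinsic dimension $m$. We show that quasi-polynomially many suffice in two general settings.

First, let the data be a bounded $L$-Lipschitz image in $\mathbb R^m$ of a Gaussian vector of any dimension. We learn its law at noise level $\sigma$ in total variation, and its score at all noise levels above $2\sigma$, to inverse-polynomial error from $\exp((L/\sigma)^2\,\mathrm{polylog})$ samples. For noisy samples and $2\le L/\sigma\le m^{1/5}$, the exponent is optimal up to logarithmic factors.

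Second, let the data be uniform on an arbitrary unknown convex body, and let the reward be linear with a centered Gaussian prior. From $\exp(\varepsilon^{-2}\,\mathrm{polylog})$ samples, a posterior sampling algorithm plays designs that lie *exactly* in the body with high probability. Up to regret $\widetilde O(m\sqrt T)$, it earns a $1-\varepsilon$ fraction of the optimal transport value between the prior and the data. When the body has large effective dimension, no reliably valid policy with as many samples does appreciably better. All results are statistical; we do not claim computational efficiency.

## 1 Introduction

Generative optimization aims to propose designs that are valid and better than everything in a dataset. Anonymous (n.d.) formalized this goal as the *generative bandit* problem and proposed Diffusion Posterior Sampling (DiffPS). Their regret bound has a leading term $\widetilde O(m\sqrt T)$ that depends only on the intrinsic dimension.

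That analysis assumes Gaussian data on a linear subspace. Its bound contains an uncontrolled distribution-shift factor, and it measures invalidity by distance to the subspace. Once the valid set has a boundary, the offline data become the bottleneck: the DiffPS experiment uses $1.2\cdot10^6$ samples for $m=4$.

Existing theory suggests that this cost grows quickly. Score estimation bounds for nonparametric classes are exponential in $m$ (Chen et al., 2023; Oko et al., 2023; Azangulov et al., 2024). Learning a convex body in total variation requires $2^{\Omega(\sqrt m)}$ samples (Goyal & Rademacher, 2009). This raises the following question:

*Can an agent produce valid designs far better than its data, on a nonparametric design space, without exponentially many samples?*

We answer it positively for every convex design space with uniform data. The key fact is that a little Gaussian noise makes a very large class of distributions small in total variation. We can therefore learn the denoiser almost exactly, and the true denoiser never leaves a convex support.

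Our contributions are:

- A quasi-polynomial sample bound for the noised law and the score of any bounded Lipschitz generator, with a lower bound showing that polynomially many noisy samples do not suffice at inverse-polynomial accuracy (Theorems 5.1 and 5.2).
- A generator, learned from quasi-polynomially many uniform samples of any convex body, that stays inside the body with high probability and approximates the data in every direction (Theorem 5.3).
- Upper and lower regret bounds for linear rewards with a Gaussian prior. On convex bodies of large effective dimension, they identify the attainable reward as an optimal transport value (Theorems 5.4 and 5.5).

## 2 Background and Notation

The letters $c,C$ denote positive universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $B_R$ for the centered ball of radius $R$.

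### 2.1 Noising, scores, and denoisers

Let $X\sim P$ and let $\xi$ be an independent standard Gaussian vector. We write $P_s$ for the law of $X+s\xi$ and $p_s$ for its density. The score determines the denoiser through Tweedie's formula:
$$\mathsf d_s(y):=\mathbb E[X\mid X+s\xi=y]=y+s^2\nabla\log p_s(y).$$
The denoiser takes values in the closed convex hull of the support of $P$.

### 2.2 Generators

**Definition 1.** The class $\mathcal G_q(R,L)$ consists of the laws of $g(Z)$, where:

- $Z$ is a standard Gaussian vector with finitely or countably many coordinates;
- $g$ is a Gaussian Sobolev map with values in $B_R\subset\mathbb R^m$;
- $\mathbb E\|Dg(Z)\|_{\rm op}^q\le L^q$.

Every $L$-Lipschitz map into $B_R$ qualifies, for every $q$. Its image may be curved, singular or self-intersecting.

## 3 Problem Setting: Generative Bandits on an Unknown Convex Body

### 3.1 Interaction process

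The valid set $\Omega\subset B_1\subset\mathbb R^D$ is an unknown compact convex set of affine dimension $m\ge2$. The agent receives $n$ independent uniform samples from $\Omega$. Their unknown mean and covariance are $\mu$ and $\Sigma$.

Independently, $\theta_*\sim\mathcal N(0,I_D)$ is drawn. In each round $t\le T$, the agent plays $x_t\in\mathbb R^D$ and observes $\langle\theta_*,x_t\rangle$ plus independent $\mathcal N(0,1)$ noise. It never observes whether $x_t\in\Omega$.

### 3.2 Optimality measures

We charge one unit for every invalid design, however close it is to $\Omega$. So that reward cannot be collected outside $\Omega$, an invalid design is credited with the reward of the mean. Thus we set $x_t^\circ=x_t$ if $x_t\in\Omega$, and $x_t^\circ=\mu$ otherwise.

**Definition 2 (Regrets).** With $w(\Omega)=\mathbb E\max_{x\in\Omega}\langle\theta_*,x\rangle$, the reward regret and the misgeneration regret are
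$$\mathcal{BR}_r=T\,w(\Omega)-\sum_{t=1}^T\mathbb E\langle\theta_*,x_t^\circ\rangle,\qquad \mathcal{BR}_c=\sum_{t=1}^T\mathbb P(x_t\notin\Omega).$$
The expectations include the offline data.

**Definition 3 (Transport value).** For a law $G$, let
$$F(G)=\sup\{\mathbb E\langle\theta,X\rangle:\ \theta\sim\mathcal N(0,I_D),\ X\sim G\},$$
where the supremum is over couplings. We write $F(\Omega)$ when $G$ is uniform on $\Omega$.

The *effective dimension* is $m_{\rm eff}=(\operatorname{tr}\Sigma^{1/2})^2/\operatorname{tr}\Sigma$. It equals $m$ when the nonzero eigenvalues of $\Sigma$ are equal.

## 4 Denoised Transport Posterior Sampling

**Algorithm 1.** The inputs are the unlabeled data and a noise level $s$.

1. Use half of the data to find the affine hull of $\Omega$ and to center and whiten it empirically.
2. Add Gaussian noise of level $s/2$ to the other half. Apply the estimator of Theorem 5.1 to obtain $\widehat P$, with denoiser $\widehat{\mathsf d}_s$.
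3. Let $\widehat G$ be the law of $(1-s)\widehat{\mathsf d}_s(\widehat Y)$ for $\widehat Y\sim\widehat P_s$, mapped back to the original coordinates. Replace any output outside $B_1$ by a data point.
4. Let $\Phi$ be the optimal transport map from $\mathcal N(0,I_D)$ to $\widehat G$.
5. In each round, draw $\tilde\theta_t$ from the posterior of $\theta_*$ and play $x_t=\Phi(\tilde\theta_t)$.

**No distribution shift.** DiffPS conditions its model on an extreme reward, where the model may be inaccurate. Algorithm 1 only chooses how designs are paired with sampled rewards. Averaged over the prior, its designs are ordinary samples from $\widehat G$.

**Proposition 1.** *Fix a law $\widehat G$ with finite second moment. In steps 4–5, every $x_t$ has law $\widehat G$. If $\widehat G$ is supported on the unit ball of a subspace of dimension at most $m+1$, then*
$$\sum_{t=1}^T\mathbb E\langle\theta_*,x_t\rangle\ge T\,F(\widehat G)-(m+1)\sqrt{2T\log(1+T)}.$$

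It remains to learn a generator that is valid and has nearly the transport value of the data.

## 5 Theoretical Guarantees

### 5.1 Learning noised laws and scores

**Theorem 5.1 (Upper bound).** *Let $R,L\ge\sigma>0$ and $\eta\in(0,1/2)$. Put $\ell=\log(10mRL/(\sigma^2\eta))$ and let $q\ge C\ell^2$. There is an estimator $\widehat P$, supported on $B_R$, with the following property. For every $P\in\mathcal G_q(R,L)$, given*
$$n\ge\exp\big(C(L/\sigma)^2\ell^4\big)$$
*independent samples from $P_\sigma$, it satisfies*
$$\mathbb E\,\mathrm{TV}(\widehat P_\sigma,P_\sigma)\le\eta,\qquad \sigma^2\,\mathbb E\int|\nabla\log\widehat p_s-\nabla\log p_s|^2\,dP_s\le\eta\quad\text{for all }s\ge2\sigma.$$

These are total errors, not errors per coordinate. The bound does not depend on the latent dimension.

**Theorem 5.2 (Lower bound).** *Let $m\ge C$ and $2\le L/\sigma\le m^{1/5}$. Suppose an estimator uses $n$ samples from $P_\sigma$ and estimates $P_\sigma$ with expected total variation error at most $m^{-13}$, for every $L$-Lipschitz generator with values in $B_{2L\sqrt m}$. Then*
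$$n\ge\exp\big(c(L/\sigma)^2\log^2m\big).$$

**Why the exponential disappears.** Covering the support by small balls takes exponentially many balls. We instead condition on a slightly perturbed copy $W$ of the latent variable. Each conditional law still has large diameter, but it has a small Poincaré constant. We prove that such a law, once noised, is determined by its moments of order $O(\ell)$. Those moments are Ornstein–Uhlenbeck averages, so they are close to low-degree polynomials in $W$. One polynomial map therefore describes all the conditional laws at once.

### 5.2 Valid generation and regret

The remaining theorems use the setting of Section 3. For $\varepsilon,\eta\in(0,1/2)$, put
$$n_\star=\exp\Big(C\varepsilon^{-2}\log^C\frac m{\varepsilon\eta}\Big).$$

**Theorem 5.3 (Valid generation).** *Let $n\ge n_\star$ and $s=\varepsilon/8$. With probability at least $1-\eta$ over the data, the law $\widehat G$ from steps 1–3 has the following properties.*

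1. *$\widehat G(\Omega)\ge1-\eta$.*
2. *A uniform point $X\in\Omega$ can be coupled with $\widehat X\sim\widehat G$ so that $\mathbb E(X-\widehat X)(X-\widehat X)^\top\preceq\varepsilon^2\Sigma$.*
3. *$\widehat G$ is supported on $B_1\cap(\mu+\Sigma^{1/2}B_{5m})$.*

**Theorem 5.4 (Regret upper bound).** *For $n\ge n_\star$, Algorithm 1 with $s=c\varepsilon$ satisfies, for every $\Omega$ and $T$,*
$$\mathcal{BR}_c\le\eta T,\qquad \mathcal{BR}_r\le T\big(w(\Omega)-(1-\varepsilon)F(\Omega)\big)+Cm\sqrt{T\log(1+T)}.$$

The reward regret has a linear term. Its main part is unavoidable, body by body.

**Theorem 5.5 (Regret lower bound).** *Suppose a policy uses $n\ge1$ samples and has $\mathcal{BR}_c\le T/m^2$ on every $m$-dimensional convex body in $B_1$. Then on every such body, even if the policy is told $\theta_*$,*
$$\mathcal{BR}_r\ge T\left(w(\Omega)-\Big(1+\frac{C\log m\,\log(mn)}{\sqrt{m_{\rm eff}}}\Big)F(\Omega)\right).$$

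**The value of unlabeled data.** Suppose $m_{\rm eff}\ge m^a$ for a fixed $a>0$. Fix $\varepsilon$ and take $\eta=m^{-2}$. Quasi-polynomially many samples then give long-run reward at least $(1-\varepsilon)F(\Omega)$. Even $\exp(m^{a/3})$ samples cannot give more than $(1+o(1))F(\Omega)$.

**Nonconvex design spaces.** If the data have the form $g(Z)+\sigma\xi$ as in Theorem 5.1, one can run steps 4–5 with $\widehat G=\widehat P_\sigma$. By Proposition 1, each design then fails any fixed validity test with probability at most $\eta$ more than a fresh data point does.

## 6 Examples

Consider the in-dataset maximizer, or any policy confined to the convex hull of $n\ge2$ data points. Its expected reward is at most
$$\sqrt{2\log n}\;\mathbb E\max_i|X_i-\mu|\le C\log^{3/2}(n)\sqrt{\operatorname{tr}\Sigma}\le\frac{C\log^{3/2}n}{\sqrt{m_{\rm eff}}}\,F(\Omega).$$
The first inequality is Borell's tail bound for norms of log-concave vectors, and the second is Lemma D.1. For fixed $\varepsilon$, $\eta=m^{-2}$ and $n=\lceil n_\star\rceil$, Algorithm 1 thus beats the dataset in the long run by a factor $\sqrt{m_{\rm eff}}/\mathrm{polylog}(m)$.

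For a ball, the radial coupling gives $F/w\ge m/(m+1)$, so nearly the full optimum is attained. For a cube, coordinatewise monotone coupling is optimal and gives $F/w=1/\sqrt2$. The algorithm is not told the shape in either case.

## 7 Related Work

**Generative optimization.** The problem and the two regret criteria come from Anonymous (n.d.), who build on Li et al. (2024). Proposition 1 combines the probability matching argument of Russo & Van Roy (2014) with the Cauchy–Schwarz step of Kalkanlı & Özgür (2020). The functional $F$ goes back to Fernique (1976). Sampling a noised law and denoising once is the walk-jump idea of Saremi & Hyvärinen (2019).

**Statistical theory of generative models.** The diffusion analyses cited in Section 1, and likelihood methods for smooth generators (Chae et al., 2023), give rates for fixed dimension. Their sample bounds are exponential in the intrinsic dimension. Gatmiry et al. (2024) obtain quasi-polynomial bounds and an algorithm for Gaussian mixtures whose centers lie in few small balls. To our knowledge, no subexponential bound like Theorem 5.1 was known for general Lipschitz generators.

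**Polynomial approximation.** Bizeul & Klartag (2025) show that Lipschitz functions have small entropy under the Gaussian measure, which motivated our approach. Recent preprints treat polynomial approximation under strongly log-concave measures (arXiv:2612.44755) and transport-distance learning through polynomial scores (arXiv:2612.27425). Lemma B.1 is of the same kind, but assumes no convexity and is applied only after conditioning.

Moment matching for Gaussian mixtures is classical (Ghosal & van der Vaart, 2001). There the radius of the mixing law controls the error, whereas in Lemma B.2 a Poincaré constant does. Our reduction of the latent dimension adapts the random substitution of Ghazi et al. (2018).

## 8 Conclusions

At noise levels comparable to their Lipschitz constant, bounded Lipschitz generators can be learned accurately from quasi-polynomially many samples. On convex bodies with uniform data and Gaussian linear rewards, this gives exactly valid discovery at the transport value.

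**Limitations.** Our estimator searches a very large finite family, and we do not bound the cost of computing $\Phi$. Theorem 5.2 concerns density estimation, so it leaves open whether polynomially many samples suffice for Theorems 5.3 and 5.4.

# Appendix

## A Cited Results

A law is *isotropic* if it has mean zero and identity covariance. Besides textbook facts, we use the following.

**(F1) Density selection** (Devroye & Lugosi, 2001). Given a finite family $\mathcal C$ of densities and $n$ samples from a density $p$, one can select a member of $\mathcal C$ with expected total variation error at most
$$3\min_{p'\in\mathcal C}\mathrm{TV}(p,p')+C\sqrt{\log(2|\mathcal C|)/n}.$$

**(F2) Hypercontractivity** (Nelson). If $W,W'$ are jointly Gaussian standard vectors with cross-covariance $rI$, then $\mathbb Ef(W)f(W')\le\|f\|_{1+|r|}^2$.

**(F3) Brownian transport** (Mikulincer & Shenfeld, 2024, in weakened form). Every compactly supported isotropic log-concave law on $\mathbb R^m$, $m\ge2$, is the image of Wiener measure under a Sobolev map $g$ satisfying
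$$(\mathbb E\|Dg\|_{\rm op}^q)^{1/q}\le(Cq\log m)^C\quad\text{for all }q\ge2.$$
We identify Wiener measure with a sequence of independent standard Gaussians.

**(F4) Inclusions** (Kannan et al., 1995). If the uniform law on a convex body $K\subset\mathbb R^m$ is isotropic, then $B_1\subset K\subset B_{m+1}$.

**(F5) Slicing** (Klartag & Lehec, 2025). An isotropic log-concave density on $\mathbb R^j$ is bounded by $C^j$.

**(F6) Concentration** (Klartag, 2023). An isotropic log-concave law on $\mathbb R^m$, $m\ge2$, has Poincaré constant at most $C\log m$. Hence every 1-Lipschitz $f$ satisfies $\mathbb P(f>\mathbb Ef+t)\le Ce^{-ct/\sqrt{\log m}}$.

## B Proof of Theorem 5.1

By scaling, assume $\sigma=1$, so that $R,L\ge1$. For an integer $k\ge1$, set
$$\tau=\frac1{8\sqrt{k+1}},\qquad\beta=(10kmR)^{-C_0k},$$
where $C_0$ is a sufficiently large universal constant.

Call a law $\nu$ on $B_R$ *narrow* if every smooth tensor-valued function $f$ satisfies
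$$\|f-\mathbb E_\nu f\|_{L^2(\nu)}\le\tau\|\nabla f\|_{L^2(\nu)}+\beta\sup_{B_R}|\nabla f|.\tag{1}$$

### B.1 Denoisers of narrow laws are nearly polynomial

We first record a shift bound. A polynomial $\pi$ of degree at most $k$ satisfies $\|\partial_v\pi\|_2\le\sqrt k\,|v|\,\|\pi\|_2$ in Gaussian $L^2$, by its Hermite expansion. For $x,x'\in B_R$, Taylor's formula therefore gives
$$\|\pi(x+\xi)\|_2\le\sum_{j\le k}\frac{(2R\sqrt k)^j}{j!}\|\pi(x'+\xi)\|_2\le(6R)^k\|\pi(x'+\xi)\|_2.\tag{2}$$

**Lemma B.1.** *Let $X$ have a narrow law, let $t\in(0,1]$, and put $Y=\sqrt tX+\xi$. Let $\pi$ be the least-squares predictor of $X$ from $Y$ among polynomial maps of degree at most $k$. Then*
$$\mathbb E\big|\mathbb E[X\mid Y]-\pi(Y)\big|^2\le2^{-k}R^2.$$

*Proof.* Put $V=\sqrt tX$, whose law is also narrow. Define
$$h(y)=\mathbb E[X\mid Y=y]-\pi(y),\qquad u(x)=\mathbb Eh(x+\xi),\qquad b_j=\|\nabla^ju(V)\|_2.$$
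The residual $h(Y)$ is orthogonal to all polynomials in $Y$ of degree at most $k$. Both $h(Y)$ and $\pi(Y)$ have $L^2$ norm at most $R$. Moreover,
$$\mathbb E|h(Y)|^2=\mathbb E\langle h(Y),X\rangle=\mathbb E\langle u(V),X\rangle\le Rb_0.\tag{3}$$

Let $H_j$ be the Hermite tensors. Since $\nabla^ju(x)=\mathbb E[H_j(\xi)\otimes h(x+\xi)]$, Bessel's inequality gives $|\nabla^ju(x)|^2\le j!\,\mathbb E|h(x+\xi)|^2$. Together with (2), this yields, for $j\le k+1$,
$$b_{k+1}\le\sqrt{(k+1)!}\,R,\qquad\sup_{B_R}|\nabla^ju|\le E:=2\sqrt{(k+1)!}\,(6R)^kR.\tag{4}$$

*Step 1: Appell tensors.* Define symmetric tensor polynomials $A_i$ by the formal expansion
$$\frac{e^{\langle\omega,x\rangle}}{\mathbb Ee^{\langle\omega,V\rangle}}=\sum_{i\ge0}\frac{\langle A_i(x),\omega^{\otimes i}\rangle}{i!}.$$
Then $A_0=1$ and $\mathbb EA_i(V)=0$ for $i\ge1$.

Let $U$ be a symmetric $i$-tensor with $|U|=1$ and $i\le k$. Write $U[A_j]$ for its contraction with $A_j$, so that $\nabla U[A_j]=jU[A_{j-1}]$. Because $U[A_j]$ has mean zero for $j\ge1$, induction gives $\sup_{B_R}|U[A_j]|\le j!(2R)^j$. By (1),
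$$\frac{\|U[A_j](V)\|_2}{j!\,\tau^j}\le\frac{\|U[A_{j-1}](V)\|_2}{(j-1)!\,\tau^{j-1}}+\beta(2R/\tau)^j.$$
Since $k\beta(2R/\tau)^k\le1$, we obtain $\|\langle U,A_i(V)\rangle\|_2\le2\,i!\,\tau^i$. Applying duality to each component of a tensor-valued $f$ gives
$$\big|\mathbb E[A_i(V)\otimes f(V)]\big|\le2\,i!\,\tau^i\,\|f(V)-\mathbb Ef(V)\|_2\qquad(1\le i\le k).\tag{5}$$

*Step 2: orthogonality.* Let $\operatorname{Sym}$ denote symmetrization. Multiplying generating functions shows that
$$\sum_{i=0}^j\binom ji\operatorname{Sym}\big(A_i(V)\otimes H_{j-i}(\xi)\big)$$
is a polynomial of degree $j$ in $Y=V+\xi$. For $j\le k$ it is orthogonal to $h(Y)$. Hence
$$\mathbb E\nabla^ju(V)=-\sum_{i=1}^j\binom ji\operatorname{Sym}\mathbb E\big[A_i(V)\otimes\nabla^{j-i}u(V)\big],$$
where the output index of $u$ is not symmetrized.

Put $v_j=\|\nabla^ju(V)-\mathbb E\nabla^ju(V)\|_2$. By (1), (4) and (5), for $j\le k$,
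$$v_j\le\tau b_{j+1}+\beta E,\qquad b_j\le v_j+2\sum_{i=1}^j(k\tau)^iv_{j-i}.$$

*Step 3: closing the recursion.* Set $a_j=(4\tau)^jb_j$ and $a_*=\max_{j\le k}a_j$. Then $(4\tau)^jv_j\le a_{j+1}/4+\beta E$. Since $4k\tau^2\le1/16$,
$$a_*\le\Big(1+2\sum_{i\ge1}16^{-i}\Big)\Big(\tfrac14\max(a_*,a_{k+1})+\beta E\Big)\le\tfrac12(a_*+a_{k+1})+2\beta E.$$
By (4), $a_{k+1}\le(4\tau\sqrt{k+1})^{k+1}R=2^{-k-1}R$. Therefore
$$b_0\le a_*\le2^{-k-1}R+4\beta E\le2^{-k}R.$$
Now apply (3). ∎

### B.2 Few moments determine a noised narrow law

Let $M(\nu)=(\int x^\alpha d\nu)_{|\alpha|\le2k}\in\mathbb R^N$, where $N\le(m+1)^{2k}$.

**Lemma B.2.** *If $\nu,\nu'$ are narrow and $|M(\nu)-M(\nu')|\le\beta$, then their noised laws satisfy $\mathrm{TV}(\nu_1,\nu'_1)\le2R\,2^{-k/2}$.*

*Proof.* Fix $t\in(0,1]$, and let $\pi_t,\pi_t'$ be the two predictors from Lemma B.1. For either predictor $\pi$, the function
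$$\phi_\pi(x)=\mathbb E|x-\pi(\sqrt tx+\xi)|^2$$
is a polynomial of degree at most $2k$. By (2), it is bounded by $4(6R)^{2k}R^2$ on $B_R$.

A polynomial of degree at most $2k$ that is bounded by one on $B_1$ has coefficients of total absolute value at most $(Cm)^{2k}$. Indeed, its homogeneous parts are bounded by $C^{2k}$, by the univariate coefficient bound along lines. Polarization then bounds every entry of the associated tensors by $C^{2k}$, after enlarging $C$.

By the choice of $\beta$, it follows that
$$\Big|\int\phi_\pi\,d(\nu-\nu')\Big|\le2^{-k-1}R^2\qquad\text{for }\pi\in\{\pi_t,\pi_t'\}.$$
Since $\pi_t$ is optimal under $\nu$, its risk under $\nu'$ exceeds that of $\pi_t'$ by at most $2^{-k}R^2$. By Lemma B.1, the single polynomial $\pi_t$ approximates each of the two conditional means, under its own law, with squared error at most $2^{1-k}R^2$. Let $\bar\pi_t$ be its pointwise projection onto $B_R$. This only reduces both errors.

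Let $X\sim\nu$ and let $\mathsf B$ be an independent Brownian motion. In its own filtration, $Y_t=tX+\mathsf B_t$ is a diffusion with drift $\mathbb E[X\mid Y_t]$, and $Y_1\sim\nu_1$. Compare it with the diffusion started at zero with bounded drift $\bar\pi_t(y/\sqrt t)$. This drift is measurable because $\pi_t$ depends continuously on $t$.

By Girsanov's theorem, the relative entropy of the first path law with respect to the second is at most $2^{-k}R^2$. The same bound holds for $\nu'$ with the same comparison process. Pinsker's inequality and the triangle inequality finish the proof. ∎

### B.3 Reducing the latent dimension

Let $W^1,\dots,W^J$ be independent copies of a standard Gaussian vector $W$. For $a\in\{\pm1\}^J$, put $W_a=J^{-1/2}\sum_ia_iW^i$. Each $W_a$ is standard Gaussian. We write $\mathbb E_a$ for the uniform average over $a$.

**Lemma B.3.** *Let $(\nu^w)$ be a measurable family of laws on $B_R$, and let $P=\mathbb E\nu^W$. There is an integer $J\le(CmR/\eta)^C$, not depending on the family, such that $\mathbb E\,\mathrm{TV}(\mathbb E_a\nu_1^{W_a},P_1)\le C\eta$.*

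*Proof.* Let $f_y(w)$ be the ratio of the densities of $\nu^w_1$ and $P_1$ at $y$. Then $\mathbb Ef_y(W)=1$ and $0\le f_y\le e^{2R|y|+R^2/2}$.

The region $|y|>R+\sqrt m/\eta$ has $P_1$-probability at most $\eta$. Outside that region, $2\log\|f_y\|_\infty\le\lambda:=5R^2+4R\sqrt m/\eta$.

For $r=\langle a,a'\rangle/J$, (F2) gives
$$\mathbb Ef_y(W_a)f_y(W_{a'})\le\|f_y\|_{1+|r|}^2\le\|f_y\|_\infty^{2|r|}\le e^{\lambda|r|}.$$
For independent uniform $a,a'$, the variable $r$ is $J^{-1/2}$-subgaussian. Taking $J=\lceil\lambda^2/\eta^4\rceil$ gives
$$\operatorname{Var}\big(\mathbb E_af_y(W_a)\big)\le\mathbb Ee^{\lambda|r|}-1\le C\eta^2.$$
Integrating $\mathbb E|\mathbb E_af_y(W_a)-1|$ against $P_1$ proves the claim. ∎

### B.4 A small cover

**Proposition B.4.** *There is a family $\mathcal C$ of laws on $B_R$ with $\log|\mathcal C|\le\exp(CL^2\ell^4)$ such that every $P\in\mathcal G_q(R,L)$ satisfies $\min_{P'\in\mathcal C}\mathrm{TV}(P_1,P'_1)\le C\eta$.*

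*Proof.* Take $k=\lceil3\ell\rceil$. Then $2R\,2^{-k/2}\le\eta$ and $\log(1/\beta)\le C\ell^2$. Every moment vector has norm at most $M_0=(m+1)^kR^{2k}\le e^{C\ell^2}$. Let $K=\lceil CL^2\ell^3\rceil$, and take $J$ from Lemma B.3.

*The family.* Consider the polynomial maps $\{\pm1\}^J\to\mathbb R^N$ of degree at most $K$ and $L^2$ norm at most $2M_0$. They form a Euclidean ball of dimension at most $N(J+1)^K$. This ball has a $\beta\sqrt\eta$-net $\mathcal V$ with $\log|\mathcal V|\le\exp(CL^2\ell^4)$.

For $z\in\mathbb R^N$, let $\Psi(z)$ be a narrow law whose moment vector is within $\beta/2$ of $z$. If there is none, let $\Psi(z)=\delta_0$. Define
$$\mathcal C=\{\mathbb E_a\Psi(v(a)):v\in\mathcal V\}.$$

*Most conditional laws are narrow.* Let $P$ be the law of $g(Z)$. Write $Z=\rho W+\sqrt{1-\rho^2}\,W'$, with $W,W'$ independent standard Gaussians and $1-\rho^2=\tau^2/(eL)^2$. Let $\nu^w$ be the law of $g(Z)$ given $W=w$.

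The Gaussian Poincaré inequality in $W'$ and the chain rule give
$$\|f-\mathbb E_{\nu^w}f\|^2_{L^2(\nu^w)}\le\tau^2\|\nabla f\|^2_{L^2(\nu^w)}+\delta(w)\sup_{B_R}|\nabla f|^2,$$
where $\delta(w)=\mathbb E[\|Dg\|_{\rm op}^2\mathbf 1\{\|Dg\|_{\rm op}>eL\}\mid W=w]$. Since $q\ge C\ell^2$, we have $\mathbb E\delta(W)\le e^{2-q}L^2\le\eta\beta^2$. Thus $\nu^W$ is narrow with probability at least $1-\eta$.

*Their moments are nearly polynomial.* Each coordinate of $M(\nu^W)$ has the form $\mathbb E[g(Z)^\alpha\mid W]$. This conditional expectation multiplies the Hermite component of degree $j$ by $\rho^j$. Hence there is a polynomial map $Q$ of degree at most $K$, in finitely many coordinates, with
$$\mathbb E|M(\nu^W)-Q(W)|^2\le2\rho^{2K}M_0^2\le\eta\beta^2.$$
The last inequality uses $1-\rho^2\ge c/(L^2\ell)$ and the choice of $K$.

*Conclusion.* By Markov's inequality, we can fix $W^1,\dots,W^J$ so that all of the following hold:

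- $\mathrm{TV}(\mathbb E_a\nu_1^{W_a},P_1)\le C\eta$;
- $\nu^{W_a}$ is narrow for all but a $4\eta$ fraction of $a$;
- $\mathbb E_a|M(\nu^{W_a})-Q(W_a)|^2\le4\eta\beta^2$.

The map $a\mapsto Q(W_a)$ has degree at most $K$ and norm at most $2M_0$. So some $v\in\mathcal V$ satisfies $\mathbb E_a|M(\nu^{W_a})-v(a)|^2\le9\eta\beta^2$.

For all but a $40\eta$ fraction of $a$, the law $\nu^{W_a}$ is therefore narrow and has moments within $\beta/2$ of $v(a)$. For these $a$, Lemma B.2 puts the noised versions of $\nu^{W_a}$ and $\Psi(v(a))$ within total variation $\eta$. Averaging over $a$ proves the claim. ∎

### B.5 Selection and score error

Apply (F1) to $\{P_1':P'\in\mathcal C\}$. With $n\ge\exp(CL^2\ell^4)$, the selected law $\widehat P$ satisfies $\mathbb E\kappa\le C\eta$, where $\kappa=\mathrm{TV}(P_1,\widehat P_1)$.

Let $s\ge2$. The densities $p_s,\widehat p_s$ arise from $p_1,\widehat p_1$ by a further Gaussian convolution of variance at least one. Hence
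$$\|p_s-\widehat p_s\|_1\le2\kappa,\qquad\|\nabla p_s-\nabla\widehat p_s\|_1\le2\kappa\sqrt m.$$
We use the identity
$$p_s(\nabla\log p_s-\nabla\log\widehat p_s)=(\nabla p_s-\nabla\widehat p_s)+(\widehat p_s-p_s)\nabla\log\widehat p_s.$$
By Tweedie's formula, $|\nabla\log\widehat p_s(y)|\le(R+|y|)/s^2$. This function has $L^2$ norm at most $R+\sqrt m$ under both $P_s$ and $\widehat P_s$. Cauchy–Schwarz then bounds the $L^1(P_s)$ score error by $4(R+\sqrt m)\sqrt\kappa$.

The two scores differ pointwise by at most $2R/s^2\le R$. Therefore
$$\int|\nabla\log p_s-\nabla\log\widehat p_s|^2dP_s\le4R(R+\sqrt m)\sqrt\kappa.$$
Finally, run the construction with $c\eta^2/(R^4m)$ in place of $\eta$. This changes $\ell$ by at most a constant factor and proves Theorem 5.1. ∎

## C Proof of Theorem 5.2

Take $\sigma=1$ and $\lambda=L/2$. Choose an odd $k\in[\lambda^2\log m,\lambda^2\log m+2]$ and put $N=\lfloor m^{k/5}\rfloor$. Since $\log N=o(\sqrt m)$, there are unit vectors $u_1,\dots,u_N\in\mathbb R^{m-1}$ with $|\langle u_i,u_j\rangle|\le m^{-1/4}$ for $i\ne j$.

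*The generators.* For $a\in\{\pm1\}^N$, define
$$h_a(z)=m^{-2}N^{-1/2}\sum_ja_j\sin(\sqrt k\langle u_j,z\rangle).$$
The ball $B_{2\sqrt m}$ has a $1/N$-net of logarithmic size at most $m^{3/2}$. Apply Hoeffding's inequality on this net. For at least half of the sign vectors, $|h_a|$ and all $|\partial_ih_a|$ are at most $Cm^{-2}\sqrt k\,m^{3/4}$ on the ball. In particular, $|h_a|\le1$ and $|\nabla h_a|\le1$ there.

Among these sign vectors, greedily select $e^{cN}$ with pairwise Hamming distance at least $N/4$. Let $\Pi$ be the projection onto $B_{2\sqrt m}$, and set
$$g_a(z)=(\lambda\Pi z,\ h_a(\Pi z)).$$
These maps are $L$-Lipschitz with values in $B_{2L\sqrt m}$. They differ pointwise by at most $2$, so their noised laws have pairwise relative entropy at most $2$.

*Separation.* The degree-$k$ Hermite components of the sines have Gram matrix
$$\frac{e^{-k}k^k}{k!}\big(\langle u_i,u_j\rangle^k\big)_{ij}\succeq\frac c{\sqrt k}I,$$
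because $Nm^{-k/4}\le1/2$. Let $Y=\lambda Z+\xi$. Conditioning on $Y$ multiplies the squared norm of a degree-$k$ component by $(1+\lambda^{-2})^{-k}\ge c/m$. Thus, for selected $a\ne a'$,
$$\|\mathbb E[h_a(Z)-h_{a'}(Z)\mid Y]\|_2^2\ge cm^{-5}/\sqrt k.$$

We have $\mathbb P(\Pi Z\ne Z)\le e^{-m/2}$ and $N=e^{o(m)}$. So the same bound, with a smaller $c$, holds for $\Delta(Y)=\mathbb E[h_a(\Pi Z)-h_{a'}(\Pi Z)\mid Y]$. Since $|\Delta|\le2$, it follows that $\mathbb E|\Delta(Y)|\ge m^{-6}$.

Consider the noised laws of $(\lambda Z,h_a(\Pi Z))$ and $(\lambda Z,h_{a'}(\Pi Z))$. The statistic $(y,y')\mapsto y'\operatorname{sign}\Delta(y)$ has second moment at most $2$ under each, and its means differ by at least $m^{-6}$. By Cauchy–Schwarz, their total variation distance is at least $m^{-12}/8$. Replacing $\lambda Z$ by $\lambda\Pi Z$ changes this by at most $2e^{-m/2}$.

An estimator with expected error $m^{-13}$ therefore identifies $a$ with probability $1-O(1/m)$. Fano's inequality gives $n\ge cN$, which proves the theorem. ∎

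## D Valid Generation and Regret Analysis

### D.1 Proof of Theorem 5.3

The first half of the data spans the affine hull of $\Omega$ almost surely. Isotropic log-concave marginals have bounded fourth moments. By Chebyshev's inequality, $Cm^2/\eta$ samples therefore ensure the following with probability $1-\eta/2$: in the empirically whitened coordinates, the mean has norm at most $1/4$ and the covariance lies between $I/2$ and $2I$.

Work on this event and in these coordinates. Write $K$ for the body and $P$ for its uniform law. By (F4),
$$B_{1/4}\subset K\subset B_{3m}.$$

*Learning the denoiser.* Put $\Lambda=\log(m/(\varepsilon\eta))$ and $\kappa=e^{-C_1\Lambda}$, with $C_1$ large. Take $q=C_2\Lambda^2$. By (F3), $P\in\mathcal G_q(3m,L)$ with $L=\sqrt2(Cq\log m)^C$.

Apply Theorem 5.1 with $\sigma=s/2$ and accuracy $\kappa\eta/4$. Here $\ell\le C(\Lambda+\log C_2)$, so the condition on $q$ holds for large $C_2$. The required sample size is at most $n_\star/2$.

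By Markov's inequality and Tweedie's formula, with probability at least $1-\eta/2$,
$$\mathrm{TV}(P_s,\widehat P_s)\le\kappa,\qquad\int|\widehat{\mathsf d}_s-\mathsf d_s|^2dP_s\le\kappa.$$
Couple $Y=X+s\xi$ with $\widehat Y\sim\widehat P_s$ so that they agree with probability at least $1-\kappa$. Then $\Delta=\widehat{\mathsf d}_s(\widehat Y)-\mathsf d_s(Y)$ satisfies $\mathbb E|\Delta|^2\le37m^2\kappa$.

*Validity.* Before the replacement in step 3, the generated point is
$$(1-s)\,\mathsf d_s(Y)+s\cdot\frac{(1-s)\Delta}{s}.$$
Since $\mathsf d_s(Y)\in K$, this point lies in $K$ whenever $|\Delta|\le s/4$. For large $C_1$, the complementary event has probability at most $\min\{\eta,(s/6m)^2\}$. This proves the first property.

*Approximation.* The replacement affects only invalid points and moves them by at most $6m$. Its effect in $L^2$ is thus at most $s$. For a unit vector $v$, the optimality of conditional means gives $\|\langle v,X-\mathsf d_s(Y)\rangle\|_2\le s$. Also $\|\langle v,\mathsf d_s(Y)\rangle\|_2\le2$ and $\|\Delta\|_2\le s$. Hence
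$$\|\langle v,X-\widehat X\rangle\|_2\le s+2s+s+s=5s.$$
The covariance is at least $I/2$ and $50s^2\le\varepsilon^2$. This gives the second property, which is affinely invariant. The third follows from $\widehat X\in B_{3m}$ and the replacement rule. ∎

### D.2 The size of the transport value

**Lemma D.1.** *Let $\theta\sim\mathcal N(0,I_D)$. If $\mathbb E\Delta\Delta^\top\preceq\varepsilon^2\Sigma$, then $|\mathbb E\langle\theta,\Delta\rangle|\le\varepsilon\operatorname{tr}\Sigma^{1/2}$ under every coupling. Moreover,*
$$c\operatorname{tr}\Sigma^{1/2}\le F(\Omega)\le\operatorname{tr}\Sigma^{1/2}.$$

*Proof.* Both upper bounds follow from coordinatewise Cauchy–Schwarz in an eigenbasis of $\Sigma$.

For the lower bound, write $X-\mu=\sum_{i\le m}\sqrt{\lambda_i}\,U_ie_i$, with $\lambda_1\ge\dots\ge\lambda_m>0$ and $U$ isotropic. Generate $U_i$ from $\theta_i$ by the increasing map onto its conditional law given $U_{<i}$.

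Let $\mathsf h$ denote differential entropy. Gaussian integration by parts, Jensen's inequality and the change of variables formula give
$$\mathbb E\theta_iU_i=\mathbb E\,\partial_iU_i\ge e^{\mathbb E\log\partial_iU_i}=e^{\mathsf h(U_i\mid U_{<i})}/\sqrt{2\pi e}.$$
By the arithmetic–geometric mean inequality, the entropy chain rule and (F5), for every $j\le m$,
$$\sum_{i\le j}\mathbb E\theta_iU_i\ge j\,e^{\mathsf h(U_{\le j})/j}/\sqrt{2\pi e}\ge cj.$$
Summation by parts against the decreasing weights $\sqrt{\lambda_i}$ finishes the proof. ∎

### D.3 Proof of Proposition 1

The marginal law of $\tilde\theta_t$ is the prior. Hence $x_t\sim\widehat G$ and $\mathbb E\langle\tilde\theta_t,x_t\rangle=F(\widehat G)$.

Project all parameters onto the subspace containing the actions. Given the history, $\theta_*$ and $\tilde\theta_t$ are independent with a common law $\mathcal N(\bar\theta_t,\Gamma_t)$, where $\Gamma_t^{-1}=I+\sum_{j<t}x_jx_j^\top$. By Cauchy–Schwarz,
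$$\mathbb E\langle\tilde\theta_t-\theta_*,x_t\rangle=\mathbb E\langle\tilde\theta_t-\bar\theta_t,x_t\rangle\le\sqrt{(m+1)\,\mathbb E\,x_t^\top\Gamma_tx_t}.$$
Since $x_t^\top\Gamma_tx_t\le1$,
$$\sum_tx_t^\top\Gamma_tx_t\le2\sum_t\log(1+x_t^\top\Gamma_tx_t)=2\log\det\Gamma_{T+1}^{-1}\le2(m+1)\log(1+T).$$
Summing over $t$ and applying Cauchy–Schwarz again proves the claim. ∎

### D.4 Proof of Theorem 5.4

Apply Theorem 5.3 with $\varepsilon'=c\varepsilon$ and $\eta'=\min\{\eta/2,c\varepsilon^2/m^2\}$. Proposition 1 gives $\mathcal{BR}_c\le2\eta'T\le\eta T$.

Condition on a dataset for which Theorem 5.3 holds. Glue its coupling to an optimal coupling of $\theta$ and $X$. By Lemma D.1,
$$F(\widehat G)\ge F(\Omega)-\varepsilon'\operatorname{tr}\Sigma^{1/2}\ge(1-C\varepsilon')F(\Omega).$$
The first and third properties give
$$\mathbb E|\langle\theta_*,x_t-x_t^\circ\rangle|\le5m\,\mathbb E\big[|\Sigma^{1/2}\theta_*|\mathbf 1\{x_t\notin\Omega\}\big]\le5m\sqrt{\eta'\operatorname{tr}\Sigma}.$$

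The remaining datasets have probability at most $\eta'$. On them, (F4) gives
$$\mathbb E\langle\theta_*,x_t^\circ\rangle=\mathbb E\langle\theta_*,x_t^\circ-\mu\rangle\ge-(m+1)\sqrt{\operatorname{tr}\Sigma}.$$
Since $\sqrt{\operatorname{tr}\Sigma}\le CF(\Omega)$, these losses total at most $\varepsilon F(\Omega)$ per round when $c$ is small. Proposition 1 supplies the remaining term. ∎

### D.5 Proof of Theorem 5.5

Pass to exactly isotropic coordinates, in which the body is $K\subset B_{m+1}$ and $X$ is uniform on $K$. The centered reward is $\langle\vartheta,x\rangle$, where $\vartheta=\Sigma^{1/2}\theta_*$. Put $S=\sqrt{\operatorname{tr}\Sigma}$.

Let $b=CS\sqrt{\log m}$ and $\bar\vartheta=\vartheta\mathbf 1\{|\vartheta|\le b\}$. Gaussian concentration gives $\mathbb E|\vartheta-\bar\vartheta|\le S/m$.

*A smaller body.* By Kantorovich duality, there are a function $\varphi$ on $B_b$ and a convex $b$-Lipschitz function $\psi$ such that
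$$\langle v,x\rangle\le\varphi(v)+\psi(x),\qquad\mathbb E\varphi(\bar\vartheta)+\mathbb E\psi(X)\le F(\Omega)+2S.$$
Set $r=CS\log m\,\log(mn)$ and
$$K'=K\cap\{\psi\le\mathbb E\psi(X)+r\}.$$
This is a convex body, and it contains $0$ by Jensen's inequality. By (F6), it has at least a $1-1/(nm^2)$ fraction of the volume of $K$. The dual inequality gives
$$\mathbb E\max_{x\in K'}\langle\vartheta,x\rangle\le F(\Omega)+r+4S.\tag{6}$$

*Indistinguishability.* Datasets from $K$ and $K'$ can be coupled to agree with probability at least $1-m^{-2}$. The reward feedback does not depend on the body, so the two runs then coincide. The policy's validity guarantee on $K'$ implies that, when it is run on $K$,
$$\frac1T\sum_t\mathbb P(x_t\notin K')\le\frac2{m^2}.$$

In each round, the centered credited reward is at most
$$\max_{x\in K'}\langle\vartheta,x\rangle+(m+1)|\vartheta|\,\mathbf 1\{x_t\notin K'\}.$$
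By (6) and Cauchy–Schwarz, its expectation averaged over rounds is at most $F(\Omega)+r+CS$. Finally, Lemma D.1 gives $S\le CF(\Omega)/\sqrt{m_{\rm eff}}$. ∎
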